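# Convergence of Artificial Centering Hit-and-Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial centering hit-and-run (ACHR) samples a convex body while learning its shape from the sampler's own output. It was proposed by Kaufman and Smith in 1998 and is widely used. It is not a Markov chain, and whether it converges to the uniform distribution has remained open. We prove that it does. For every convex body and every affinely spanning warm-up, ergodic averages converge almost surely at a polynomial rate, and the law of the iterate converges in total variation. In fixed dimension, a suitable warm-up gives a running time that is polylogarithmic in the aspect ratio of the body. For the variant that draws directions only from the warm-up points, we give a bound that is polynomial in the dimension.

The main obstacle is that the running center moves all the available lines at every step, so successive kernels are not close in total variation. We use instead an exact invariance of the pair formed by the iterate and its running sum, which bounds the total entropy production. A monotone family of norms keeps the iterates away from the boundary, and a volume potential rules out collapse.

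## 1 Introduction

Uniform sampling from a convex body is a basic task in constrained inference, optimization and volume estimation. Hit-and-run (Smith 1984) solves it by repeatedly moving to a uniform point on a random chord. With isotropic directions it is slow on elongated bodies. Kaufman and Smith (1998) therefore proposed to learn the directions during the run. Their ACHR algorithm picks a past iterate at random and moves parallel to the vector joining that iterate to the running mean.

ACHR has no step size and is affine equivariant. It became a standard sampler for metabolic networks (Schellenberger et al. 2011). It was introduced as a heuristic, and the lack of a convergence guarantee has been given as a reason to replace it (De Martino, Mori and Parisi 2015; Haraldsdóttir et al. 2017). The feedback could bias the limit. It could also make the history collapse toward a hyperplane or a corner, leaving no useful directions. To our knowledge, neither possibility had been excluded in any dimension above one.

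We exclude both, without changing the algorithm.

1. **Full-history algorithm.** The original ACHR satisfies a strong law with a polynomial rate and converges in total variation, for every convex body and every spanning warm-up (Theorem 4.4). In fixed dimension, we also give a finite-time bound that depends polylogarithmically on the aspect ratio (Theorem 4.3).

2. **Fixed-pool algorithm.** Implementations often update the center but choose only among the warm-up points. For this variant, the time-averaged total variation error is $\widetilde O(N^{-1/2})$, with a constant polynomial in the dimension and in the size and conditioning of the warm-up (Theorem 4.2).

**Related work.** Hit-and-run with a fixed direction law is well understood (Bélisle, Romeijn and Smith 1993; Lovász 1999; Lovász and Vempala 2006). Coordinate directions were analyzed by Laddha and Vempala (2021), Narayanan and Srivastava (2022), and Narayanan, Rajaraman and Srivastava (2023). Our Lemma E.3 is a functional version of the small-cube and multiscale arguments in that line of work.

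The standard theory of adaptive MCMC assumes diminishing adaptation in total variation and some uniform control of mixing (Roberts and Rosenthal 2007; Laitinen and Vihola 2024). For ACHR the first assumption typically fails, and the second is part of what must be proved. Recent finite-time results concern preconditioners learned in a separate phase (Hird, Maire and Negrea 2026), or increasingly rare adaptation of simultaneously contracting kernels (Hofstadler and Rudolf 2026). Vihola (2011) studied the analogous question of collapse for adaptive Metropolis.

Two further ideas are borrowed. Deducing near-invariance from slow entropy growth is familiar for random walks; see Benjamini et al. (2015). Exchanging vertices to enlarge a simplex goes back to Lenstra (1983) and underlies barycentric spanners (Awerbuch and Kleinberg 2004).

## 2 Review: Hit-and-Run

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\pi$ be the uniform law on $K$. We write $|\cdot|$ for Euclidean length and for volume. Throughout, $f:K\to[0,1]$ is measurable and $\bar f=f-\pi(f)$.

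A hit-and-run step from $x$ in direction $v\ne0$ draws a uniform point of the chord $K\cap(x+\mathbb Rv)$. It acts on densities by the operator $\Pi_v$ that averages over chords parallel to $v$. This operator is a conditional expectation under $\pi$, so it preserves $\pi$.

The algorithms below are affine equivariant. By John's theorem, we may therefore assume that

$$\operatorname{diam}K\le1,\qquad K\text{ contains a ball of radius }1/(2d). \tag{1}$$

The *depth* $h(x)=\operatorname{dist}(x,\partial K)$ is concave on $K$.

Given points $X_1,X_2,\dots$ of $K$, a *simplex* $\Delta$ is a set of $d+1$ indices whose points are affinely independent. Its volume $|\Delta|$ is the volume of their convex hull. By (1), its width in every direction is at least $|\Delta|$. Simplices are *disjoint* if their index sets are. In terms of the barycentric coordinates $\lambda_0,\dots,\lambda_d$ of $\Delta$, put

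$$\|x\|_\Delta=\max_j|\lambda_j(x)|,\qquad \kappa(\Delta)=\max_{x\in K}\|x\|_\Delta .$$

Replacing vertex $j$ by $x$ multiplies the volume by $|\lambda_j(x)|$.

## 3 Artificial Centering Algorithms

The input is a list of warm-up points $X_1,\dots,X_w\in K$. For $n\ge w$, draw an index $I_n$ independently of the past and set

$$M_n=\frac1n\sum_{i\le n}X_i,\qquad v_n=X_{I_n}-M_n,\qquad X_{n+1}\sim\operatorname{Unif}\big(K\cap(X_n+\mathbb Rv_n)\big). \tag{2}$$

If $v_n=0$, any fixed nonzero direction is used. Almost surely this can happen only at $n=w$. Let $\mathcal F_n$ be generated by $X_1,\dots,X_n$ and $I_w,\dots,I_{n-1}$.

**Full-history algorithm.** The index $I_n$ is uniform on $\{1,\dots,n\}$. This is the algorithm of Kaufman and Smith.

**Fixed-pool algorithm.** The index $I_n$ is uniform on $\{1,\dots,p\}$ for a fixed $p\le w$. The center is still updated at every step.

**Assumption 1 (Spanning Warm-up).** *The warm-up points affinely span $\mathbb R^d$, and $X_w\in\operatorname{int}K$.*

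We treat the warm-up as deterministic and assume this throughout. A warm-up of at least $d$ isotropic hit-and-run steps from an interior point satisfies it almost surely.

## 4 Main Results

### 4.1 Convergence rates: Fixed pool

Each kernel in (2) is supported on finitely many lines, and a small change in $M_n$ typically moves all of them. We therefore do not compare kernels with different centers. Put $T_n=nM_n$ and split a step into

$$(X_n,T_n)\longmapsto(X_{n+1},T_n)\longmapsto(X_{n+1},T_n+X_{n+1}). \tag{3}$$

With a fixed pool, the first map is an ordinary hit-and-run step for each value of $T_n$. The second is a shear. Both preserve Lebesgue measure on $K\times\mathbb R^d$. This leads to the following estimate, on which all our theorems rest. Here $D_0$ is an absolute constant.

**Proposition 4.1 (Block Estimate).** *Condition on $\mathcal F_m$, and suppose that from time $m$ onward the indices are uniform on $\{1,\dots,p\}$, where $p\le m$. Let $k\ge1$ and $D\ge\max\{D_0,d,\log m,\log k\}$ be integers. Suppose $h(X_m)\ge e^{-D}$. Let $\mathcal S$ be a family of at least $p/D$ disjoint simplices in $\{1,\dots,p\}$, each of volume at least $e^{-D}$.*

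*(a) If $\kappa(\Delta)\le\kappa$ for all $\Delta\in\mathcal S$, then both*

$$\frac1k\sum_{n=m+1}^{m+k}\|\mathcal L(X_n)-\pi\|_{\rm TV}\qquad\text{and}\qquad \mathbb E\Big(\frac1k\sum_{n=m+1}^{m+k}\bar f(X_n)\Big)^2$$

*are at most $\kappa D^{27}/\sqrt k$.*

*(b) If $\kappa(\Delta)>32d$ for all $\Delta\in\mathcal S$, then*

$$\frac1{k\,\#\mathcal S}\sum_{n=m+1}^{m+k}\sum_{\Delta\in\mathcal S}\mathbb P(\|X_n\|_\Delta\le2)\le\frac14+\frac{D^{27}}{\sqrt k}.$$

**Theorem 4.2 (Finite-time Convergence: Fixed Pool).** *Suppose the pool contains a simplex with $\kappa(\Delta)\le\kappa$, and $X_w+\eta(K-K)\subset K$ for some $\eta>0$. For an absolute constant $C_0$, put*

$$D=\big\lceil C_0\big(w+d\log(2d\kappa)+\log(N/\eta)\big)\big\rceil .$$

*Then, for every $N\ge1$, the fixed-pool algorithm satisfies*

$$\frac1N\sum_{n=w+1}^{w+N}\|\mathcal L(X_n)-\pi\|_{\rm TV}\le\frac{\kappa D^{27}}{\sqrt N}.$$

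*The same bound holds for the mean squared error of the average of $f$ over these iterates.*

Thus an iterate chosen at a uniformly random time is $\varepsilon$-close to $\pi$ after a number of steps polynomial in $d$, $w$, $\kappa$, $\log(1/\eta)$ and $1/\varepsilon$.

### 4.2 Convergence rates: Full history

With the full history, the weight of the warm-up tends to zero. The algorithm must keep producing useful directions itself. Put $\alpha=1/(4000d)$. From here on, $C$ and $c$ are positive constants depending only on $d$.

**Theorem 4.3 (Finite-time Convergence: Full History).** *Suppose the warm-up contains at least $w/(2d+2)$ disjoint simplices of volume at least $e^{-L}|K|$, and $w\ge C(1+L)^{2000d}$. For each $f$, with probability at least $1-Cw^{-\alpha}$,*

$$\Big|\frac1{n-w}\sum_{i=w+1}^nf(X_i)-\pi(f)\Big|\le Cn^{-\alpha}\qquad\text{for all }n\ge2w.$$

**Remark (Learning the Shape).** Suppose that, in its original coordinates, $K$ lies between balls of radii $r$ and $R$. The warm-up may consist of copies of one regular simplex inside the smaller ball, which gives $L=O(d\log(2dR/r))$. In fixed dimension, ACHR then needs only polylogarithmically many steps in $R/r$. Isotropic hit-and-run needs order $(R/r)^2$ steps on a long cylinder (Lovász 1999).

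The main theorem needs nothing beyond Assumption 1.

**Theorem 4.4 (Convergence from Every Warm-up).** *For every convex body, the full-history algorithm has the following properties.*

*(i) For each $f$, almost surely $\frac1n\sum_{i\le n}f(X_i)=\pi(f)+O(n^{-\alpha})$.*

*(ii) $\|\mathcal L(X_n)-\pi\|_{\rm TV}\to0$.*

## 5 Proof Outlines

### 5.1 Proof of Theorem 4.2

After a short initial period, $(X_n,T_n)$ has a bounded density outside an event of small probability. By (3), its entropy cannot decrease. The entropy also grows at most logarithmically, because the support has polynomial volume. At most times, therefore, averaging along the available chords barely changes the density. A Poincaré inequality then shows that the density is nearly constant in $x$. Appendix B gives the details.

### 5.2 Proof of Theorem 4.3

Near time $N$, a block of length $N^{1/4}$ rarely uses a point created within that block. Proposition 4.1 therefore applies if the block starts at a reasonable depth.

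To control depth, note that the chosen line contains $M_n+(X_n-X_{I_n})$. This point is deep whenever $X_{I_n}$ is close to $X_n$ relative to $K-M_n$. The bodies $n(K-M_n)$ increase with $n$, and a pigeonhole argument in the associated norms shows that close picks are frequent.

We then maintain many disjoint simplices, and exchange a vertex whenever a new iterate more than doubles a volume. Part (b) of the proposition forces frequent exchanges while the simplices are small. The total number of exchanges is limited, so part (a) applies to most blocks. Appendix C gives the details.

### 5.3 Proof of Theorem 4.4

One pick transverse to a hyperplane produces a long run of iterates off that hyperplane. These iterates make further transverse picks more likely. With probability bounded below, a bounded number of such rounds produces enough simplices to start the argument for Theorem 4.3. This holds whatever the past, so Lévy's zero–one law gives (i). A continuity argument then gives (ii). Appendix D gives the details.

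## 6 Conclusions and Future Work

ACHR converges to the uniform distribution on every convex body, without regularization or a stopping rule for the adaptation. Our exponents are not optimized, and the full-history bound is not polynomial in the dimension. It remains open whether a bound polynomial in both $d$ and $\log(R/r)$ holds, and whether the ergodic averages satisfy a central limit theorem.

## A Constants in the Bounds

We work under the normalization (1). In Appendix B, numerical inequalities involving $D$ hold once $D_0$ is large enough. In Appendices C and D, $N$ exceeds a threshold depending only on $d$, and

$$\gamma=\frac1{2000d},\qquad\alpha=\frac\gamma2,\qquad\Lambda_N=\lfloor N^\gamma\rfloor .$$

## B Proofs of Proposition 4.1 and Theorem 4.2

**Lemma B.1 (Smoothing).** *In the setting of Proposition 4.1, put $s=8D^3$ and $m'=m+s+1$. There is an event $G\in\mathcal F_{m'}$ with $\mathbb P(G)\ge1-e^{-D}$ such that, given $G$, the pair $(X_{m'},T_{m'})$ has a density bounded by $\exp(3D^{12})$.*

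*Proof.* **Step multipliers.** For $m<n\le m+s$, write $X_{n+1}=X_n+t_nv_n$. Apply Lemma E.1(a) with $\varepsilon=e^{-2D}$ and Lemma E.1(b) with $\varepsilon=e^{-6D}$, using $m+s\le e^{2D}$. The event

$$G_1=\{h(X_n)\ge\rho\text{ and }|v_n|\ge\rho\text{ for all }m<n\le m+s\},\qquad\rho=e^{-3Ds},$$

then has probability at least $1-2se^{-2D}$.

Condition on $\mathcal F_{m+1}$ and on $I_{m+1},\dots,I_{m+s}$. Given its predecessors, $t_n$ is uniform on an interval of length at least $2h(X_n)$, and $|t_n|\le1/|v_n|$. So the law of $t=(t_n)$, restricted to $G_1$, is supported in $Q=[-1/\rho,1/\rho]^s$ and has density at most $(2\rho)^{-s}$.

The recursion

$$X_{n+1}=X_n+t_n(X_{I_n}-T_n/n),\qquad T_{n+1}=T_n+X_{n+1}$$

expresses $(X_{m'},T_{m'})$ as a polynomial map $\Psi(t)$ of degree at most $s$.

**The Jacobian at zero.** Let $M_n^0$ be the center when $t=0$. It does not depend on the indices after time $m$. The column of $\Psi'(0)$ belonging to $t_n$ is

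$$\big(X_{I_n}-M_n^0,\ (m'-n)(X_{I_n}-M_n^0)\big).$$

We select $2d$ columns by revealing the indices in consecutive pairs. Suppose fewer than $2d$ have been selected, and let $(a,b)\in\mathbb R^{2d}$ be a unit vector orthogonal to them. For one of the next two times $n$,

$$|a+(m'-n)b|\ge\frac1{4s}.$$

Otherwise $|b|<1/(2s)$ and $|a|<3/4$, which is impossible.

At that time, every simplex of $\mathcal S$ has a vertex $i$ with

$$\big|\langle a+(m'-n)b,\ X_i-M_n^0\rangle\big|\ge\frac{e^{-D}}{8s}.$$

Thus each pair supplies, with conditional probability at least $1/D$, a column at distance at least $e^{-D}/(8s)$ from the span of the selected ones.

Split the $4D^3$ pairs into $2D$ groups of size $2D^2$. Except with probability $2De^{-2D}$, we obtain $2d$ columns. The corresponding minor $J(t)$ of $\Psi'(t)$ has degree at most $16D^4$, and

$$|J(0)|\ge\big(e^{-D}/(8s)\big)^{2d}\ge e^{-4D^2}.$$

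**The Jacobian at the random point.** We use the inequality of Brudnyi and Ganzburg (1973). If $J$ is a polynomial of degree at most $r$ and $E$ is a subset of positive volume of a convex body $Q\subset\mathbb R^s$, then

$$\sup_Q|J|\le\big(4s|Q|/|E|\big)^r\sup_E|J|.$$

With $E=\{t\in Q:|J(t)|\le e^{-D^{12}}\}$, this gives

$$\mathbb P(G_1,\ t\in E)\le4s\rho^{-2s}\exp\Big(-\frac{D^{12}-4D^2}{16D^4}\Big)\le e^{-2D},$$

because $\rho^{-2s}=\exp(384D^7)$.

Let $G$ be the event that $G_1$ holds, the selection succeeds, and $t\notin E$. Then $\mathbb P(G)\ge1-e^{-D}$.

Fix the $s-2d$ unselected coordinates of $t$. By Bézout's theorem, a point has at most $s^{2d}$ preimages at which $J\ne0$. Apply the area formula and integrate over the unselected coordinates. The law of $\Psi(t)$ restricted to $G$ then has density at most

$$\rho^{-2s}s^{2d}e^{D^{12}}\le e^{2D^{12}}.$$

Average over the conditioning and divide by $\mathbb P(G)$. ∎

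**Proof of Proposition 4.1.** We may assume $k>10D^3$, since otherwise the bounds are trivial. Condition on $G$. This changes each quantity in the proposition by at most $e^{-D}\le1/k$.

*Entropy production.* Let $U$ be independent and uniform on $[0,1]$. For $m'\le n\le m+k$, define

$$A_n=U+\sum_{m'<i\le n}\bar f(X_i),\qquad Y_n=(T_n,A_n).$$

Let $g_n(x,y)$ be the density of $(X_n,Y_n)$. For $y=(T,A)$, let $\Pi_i$ act on $g_n(\cdot,y)$ as $\Pi_{X_i-T/n}$. The density of $(X_{n+1},Y_n)$ is

$$\tilde g_n=\frac1p\sum_{i\le p}\Pi_ig_n .$$

The density $g_{n+1}$ is its image under the volume-preserving map $(x,y)\mapsto\big(x,\ y+(x,\bar f(x))\big)$. By induction all these densities exist and are at most $\exp(3D^{12})$. The variable $Y_n$ lies in a set of volume at most $(3k)^{d+1}\le e^{4D^2}$, on which $T/n\in K$.

Write $\operatorname{Ent}(g)=\int g\log g$ and

$$\delta_n=\frac1p\sum_{i\le p}\|g_n-\Pi_ig_n\|_1 .$$

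Since $\Pi_i$ is a conditional expectation, $\operatorname{Ent}(g)-\operatorname{Ent}(\Pi_ig)=\operatorname{KL}(g\,\|\,\Pi_ig)$. Convexity and Pinsker's inequality give

$$\operatorname{Ent}(g_{n+1})=\operatorname{Ent}(\tilde g_n)\le\operatorname{Ent}(g_n)-\delta_n^2/2 .$$

Also $-4D^2\le\operatorname{Ent}(g_n)\le3D^{12}$. Hence $\sum\delta_n^2\le D^{14}$, and

$$\sum_{n=m'}^{m+k-1}\delta_n\le D^7\sqrt k. \tag{4}$$

*A basis for each center.* Fix $M\in K$ and a simplex $\Delta\in\mathcal S$ with vertices $Z_0,\dots,Z_d$. Relabel so that $|\lambda_0(M)|$ is maximal. It is nonzero, so the vectors $Z_j-M$, $1\le j\le d$, form a basis. In this basis, the $j$th coordinate of $x-M$ is

$$\lambda_j(x)-\lambda_0(x)\frac{\lambda_j(M)}{\lambda_0(M)},\qquad\text{of absolute value at most }2\|x\|_\Delta. \tag{5}$$

*Part (a).* For each $y$, apply Lemma E.3 to $g_n(\cdot,y)$ with $M=T/n$, $\Omega=K$, $R=2\kappa$ and $j=D^{13}$. Bound $S$ by the sum over all $d+1$ vertices, integrate over $y$, and average over $\mathcal S$. By disjointness, the resulting average of $S$ is at most $D\delta_n$. Writing $\bar g_n$ for the average of $g_n$ over $x\in K$, we get

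$$e_n:=\|g_n-\bar g_n\|_1\le\kappa D^{18}\delta_n+e^{-D}.$$

Sum using (4), and bound each of the at most $10D^3$ omitted terms by one. This proves the total variation estimate.

Next, $\|\tilde g_n-\bar g_n\|_1\le\delta_n+e_n$, and $A\bar f(x)$ has integral zero against $\bar g_n$. Therefore

$$\mathbb EA_{n+1}^2-\mathbb EA_n^2\le1+2(k+1)(\delta_n+e_n).$$

Summing gives $\mathbb EA_{m+k}^2\le\kappa D^{26}k^{3/2}$. The sum of $\bar f$ over the block differs from $A_{m+k}$ by at most $10D^3$. This proves the second estimate.

*Part (b).* Let $\Omega$ be the part of $K$ where all coordinates in (5) lie in $[-32d,32d]$. It contains $H=\{x\in K:\|x\|_\Delta\le2\}$. There are two cases.

- If $\Omega=K$, some $\lambda_j$ has range of length greater than $32d$ on $\Omega$, while $|\lambda_j|\le2$ on $H$.
- Otherwise, by convexity, some coordinate in (5) has range of length at least $32d$ on $\Omega$. On $H$ it lies in $[-4,4]$.

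In both cases Lemma E.2 gives $|H|\le|\Omega|/4$. With $g_\Omega$ the average over $\Omega$, every $g\ge0$ therefore satisfies

$$\int_Hg\le\frac14\int_Kg+\|g-g_\Omega\|_{L^1(\Omega)}.$$

Apply Lemma E.3 as before, now with $R=32d$. The average over $\mathcal S$ of $\mathbb P(\|X_n\|_\Delta\le2)$ is at most $1/4+D^{19}\delta_n+e^{-D}$. Summing with (4) proves (b). ∎

**Proof of Theorem 4.2.** Under (1), $h(X_w)\ge\eta/d$ and $|K|\ge d^{-3d/2}$. Since $K\subset\{|\lambda_j|\le\kappa,\ 1\le j\le d\}$, we also have $|K|\le(2\kappa)^dd!\,|\Delta|$. So Proposition 4.1(a) applies with $m=w$, $k=N$ and $\mathcal S=\{\Delta\}$. ∎

## C Proof of Theorem 4.3

**Lemma C.1 (Depth).** *Let $\Lambda$ be an integer with $\Lambda\ge\log(2N)$ and $\Lambda^{2d+4}\le N$. Suppose the history at time $N\ge w$ contains a simplex of volume at least $e^{-\Lambda}$. Then*

$$\mathbb E\Big[\#\{N\le n<2N:\ h(X_n)<\exp(-\Lambda^{2d+5})\}\ \Big|\ \mathcal F_N\Big]\le CN/\Lambda .$$

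*Proof.* The centroid of the simplex has depth at least $e^{-\Lambda}/(d+1)$. By concavity, $h(M_n)\ge e^{-\Lambda}/n\ge e^{-2\Lambda}$ for $N\le n\le2N$.

**Monotone norms.** Define the symmetric convex bodies

$$B_n=(nK-T_n)\cap(T_n-nK).$$

They increase with $n$, because $nK+X_{n+1}\subset(n+1)K$. For $N\le n<2N$, they lie between balls of radii $Ne^{-2\Lambda}$ and $2N$. So this window splits into at most $C\Lambda$ intervals $[a,b]$ with $|B_b|\le2|B_a|$. By Lemma E.2, every width of $B_b$ is at most $2d$ times the corresponding width of $B_a$. Hence

$$B_b\subset2d\,B_n\qquad(a\le n\le b). \tag{6}$$

Fix such an interval. The norm with unit ball $B_b/b$ is

$$\|v\|=\max\{|\langle u,v\rangle|:\ u\in(K-M_b)^\circ\}.$$

For $u$ in this polar body, the numbers $\langle u,X_i-M_b\rangle$, $i\le b$, are at most one and have mean zero. Their mean absolute value is therefore at most two.

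Choose $u_1,\dots,u_d$ in the polar body with maximal absolute determinant. By Cramer's rule, every element of the polar body is a combination of them with coefficients in $[-1,1]$. It follows that

$$\sum_{i\le b}\|X_i-M_b\|\le2db .$$

**Close picks.** All but $4dN/\Lambda^2$ indices $i\le b$ thus satisfy $\|X_i-M_b\|\le\Lambda^2$. Partition this ball into at most $C\Lambda^{2d}$ cells of diameter at most $1/(4d)$ in the same norm. In each cell, discard the first $\lfloor N/\Lambda^{2d+2}\rfloor$ visits. For all but $CN/\Lambda^2$ times $n\in[a,b]$, at least $N/\Lambda^{2d+2}$ indices $i\le n$ then have $X_i$ in the cell of $X_n$.

For such an $i$, (6) gives $X_n-X_i\in B_n/(2n)\subset(K-M_n)/2$. The point $M_n+X_n-X_i$ therefore has depth at least $h(M_n)/2$. It lies on the chord selected by $I_n=i$. By Lemma E.1(a),

$$\mathbb P\big(h(X_{n+1})\ge e^{-2\Lambda}/4\mid\mathcal F_n\big)\ge r:=\frac1{4\Lambda^{2d+2}}. \tag{7}$$

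Call $n$ *favorable* if (7) holds. This property is $\mathcal F_n$-measurable, although the cells used to count favorable times are not. On every path, at most $CN/\Lambda$ times in the window are unfavorable.

**Counting shallow times.** Call the event in (7) a *reset*. Split the window into runs of length $\ell=2\Lambda/r=8\Lambda^{2d+3}$. Runs with a majority of unfavorable times cover at most $CN/\Lambda$ times. For each run, the probability of having at least $\ell/2$ favorable times but no reset is at most $(1-r)^{\ell/2}\le e^{-\Lambda}$.

Except with probability $Ne^{-2\Lambda}\le e^{-\Lambda}$, every step in the window satisfies $h(X_{n+1})\ge e^{-2\Lambda}h(X_n)$. In that case, a reset in one run guarantees

$$h(X_n)\ge\tfrac14e^{-2\Lambda-4\Lambda\ell}\ge\exp(-\Lambda^{2d+5})$$

throughout the next run. The first and last runs contribute at most $2\ell\le16N/\Lambda$ times. ∎

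Call a time $N\ge w$ *rich* if $X_1,\dots,X_N$ contain at least $N/\Lambda_N^3$ disjoint simplices of volume at least $e^{-\Lambda_N}$.

**Lemma C.2 (One Window).** *If $N$ is rich, then*

$$\mathbb E\Big[\max_{N\le n\le2N}\Big|\sum_{N<i\le n}\bar f(X_i)\Big|\ \Big|\ \mathcal F_N\Big]\le CN/\Lambda_N .$$

*Proof.* Write $\Lambda=\Lambda_N$, $D=\Lambda^{2d+5}$, $k=\lfloor N^{1/4}\rfloor$ and $q=\lceil N/\Lambda^3\rceil$. The choice of $\gamma$ gives $D^{27}\Lambda^2\le\sqrt k$ and $q>12k$.

Maintain $q$ disjoint simplices, starting with those provided by richness. When a new iterate has $\|X_n\|_\Delta>2$ for some maintained simplex, choose one such simplex. Replace its vertex with the largest $|\lambda_j(X_n)|$ by $n$. This preserves disjointness and more than doubles that volume. Volumes are at most one, so

$$\#\{\text{exchanges}\}\le q\Lambda/\log2\le CN/\Lambda^2. \tag{8}$$

Divide the window into blocks of length $k$. Call a block *shallow* if its starting time $m$ has $h(X_m)<e^{-D}$. Average Lemma C.1 over the $k$ possible offsets of the grid. This gives an $\mathcal F_N$-measurable offset for which shallow blocks have expected total length at most $CN/\Lambda$.

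Given $\mathcal F_m$, a block can be coupled to the process with pool $\{1,\dots,m\}$, with failure probability at most $k^2/N\le N^{-1/2}$. Since $q/2\ge m/D$, Proposition 4.1 applies to each block that is not shallow, with any family containing at least half the maintained simplices. There are two cases, both determined at time $m$.

*Case 1: at least half the simplices have $\kappa(\Delta)\le32d$.* By part (a), the block sum of $\bar f$ has conditional expected absolute value at most $Ck/\Lambda$.

*Case 2: more than half have $\kappa(\Delta)>32d$.* Let $\mathcal S$ consist of these simplices as they are at time $m$. Let $\phi_n$ be the fraction of $\mathcal S$ with $\|X_n\|_\Delta>2$. By part (b), the block average of $\mathbb E[\phi_n\mid\mathcal F_m]$ is at least $2/3$. So the block average of $\mathbb P(\phi_n\ge1/6\mid\mathcal F_m)$ is at least $1/2$.

If $\phi_n\ge1/6$, then at least $q/12>k$ members of $\mathcal S$ admit an exchange with $X_n$. Fewer than $k$ have changed since time $m$, so an exchange occurs at time $n$. The block therefore contains at least $k/2$ exchanges in conditional expectation. By (8), blocks in Case 2 have expected total length at most $CN/\Lambda^2$.

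The maximum in the lemma is at most $2k$ plus the sum of the absolute block sums. Adding the contributions of the three kinds of block proves the claim. ∎

**Lemma C.3 (Persistence).** *If $N$ is rich, then with conditional probability at least $1-CN^{-\alpha}$,*

$$\Big|\sum_{N<i\le n}\bar f(X_i)\Big|\le Cn^{1-\alpha}\qquad\text{for all }n\ge N .$$

*Proof.* By (1), $K$ contains $d+1$ disjoint balls of radius $c$ such that any choice of one point from each spans volume at least $c$. Apply Lemma C.2 to their indicators. Except with probability $C/\Lambda_N$, each ball receives at least $cN$ points during $(N,2N]$. Then $2N$ is rich.

By Markov's inequality, the maximum in Lemma C.2 exceeds $N^{1-\alpha}$ with probability at most $CN^{-\alpha}$. Apply both statements successively at $N,2N,4N,\dots$. The failure probabilities and the errors form geometric series. ∎

The hypotheses of Theorem 4.3 make $w$ rich, because $|K|\ge d^{-3d/2}$. Lemma C.3 with $N=w$ proves the theorem. ∎

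## D Proof of Theorem 4.4

Take $N\ge w$ so large that some warm-up simplex has volume at least $1/N$. Put $R=\lceil5/\gamma\rceil$.

**Lemma D.1 (Leaving a Hyperplane).** *Let $H$ be an $\mathcal F_N$-measurable hyperplane. Given $\mathcal F_N$, with probability at least $c$, at least $cN$ of the points $X_1,\dots,X_{2^RN}$ are at distance at least $\exp(-N^{\gamma/2})$ from $H$.*

*Proof.* Let $y(x)$ be the signed distance to $H$, and put $y_i=y(X_i)$ and $\ell=\lfloor N^{\gamma/4}\rfloor$. We first prove the following claim.

*Claim.* Let $N\le m\le2^RN$, and suppose at least $j\ge1$ indices $i\le m$ have $|y_i|\ge a$. Given $\mathcal F_m$, with probability at least $1/512$, at least $\min\{j\ell/16,\ N/128\}$ indices $i\le2m$ have $|y_i|\ge aN^{-2\ell}$.

If at least half the indices $i\le m$ have $|y_i|\ge a/4$, there is nothing to prove. Otherwise put $j'=\min\{\lceil j\rceil,\lfloor N/(4\ell)\rfloor\}$. At each time $n\in[m,2m)$, we can mark exactly $j'$ indices $i\le m$ with

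$$|y_i-y(M_n)|\ge a/4,$$

in an $\mathcal F_n$-measurable way. If $|y(M_n)|\le a/2$, use indices with $|y_i|\ge a$. If not, use indices with $|y_i|<a/4$.

Say that a *kick* occurs at $n$ if $I_n$ is marked. Its conditional probability is $j'/n$. So the number of kicks in the window has second moment at most $2j'^2$.

Apply Lemma C.1 to this window with $\Lambda=\lceil\log(2m)\rceil$, and put $\rho=\exp(-\Lambda^{2d+5})\ge N^{-\ell}$. The expected number of times $n\in[m,2m-\ell]$ with $h(X_n)\ge\rho$ is at least $m/2$. Consider a kick at such a time. Three estimates apply.

- The variable $y_{n+1}$ is uniform on an interval of length at least $\rho a/2$. So $|y_{n+1}|<\rho a/N$ has probability at most $4/N$.
- At every later step, $y_{i+1}$ is uniform on a possibly degenerate interval containing $y_i$. So $|y_{i+1}|<|y_i|/N$ has conditional probability at most $4/N$.
- Another kick occurs in the next $\ell-1$ steps with probability at most $\ell j'/N\le1/4$.

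Call the kick *successful* if no other kick occurs in those steps and

$$|y_{n+1}|,\dots,|y_{n+\ell}|\ge aN^{-2\ell}.$$

The conditional probability of success is at least $3/4-4\ell/N\ge1/2$. The expected number of successful kicks is therefore at least $j'/8$. By the Paley–Zygmund inequality, there are at least $j'/16$ of them with probability at least $1/512$. Their runs of $\ell$ iterates are disjoint, which proves the claim.

Initially, some warm-up point has $|y_i|\ge1/(2N)$. Apply the claim $R$ times, starting from $j=1$. Since $(\ell/16)^R\ge N$, with probability at least $512^{-R}$ we obtain at least $N/128$ points at distance at least

$$N^{-2\ell R}/(2N)\ge\exp(-N^{\gamma/2})$$

from $H$. ∎

**Proof of part (i).** Put $N_r=2^{rR}N$ and $\tau=\exp(-N_d^{\gamma/2})$. Let $U_r$ count the tuples $(i_0,\dots,i_r)$ with $i_j\le N_j$ in which every point after the first is at distance at least $\tau$ from the affine hull of its predecessors. Thus $U_0=N$.

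For $r<d$, each such tuple lies in a hyperplane. Applying Lemma D.1 at time $N_r$ to each of these hyperplanes gives

$$\mathbb E[U_{r+1}\mid\mathcal F_{N_r}]\ge cN\,U_r .$$

Hence $\mathbb E[U_d\mid\mathcal F_N]\ge cN^{d+1}$. Since $U_d\le CN^{d+1}$, we have $U_d\ge cN^{d+1}$ with conditional probability at least $c$.

Each index belongs to at most $CN^d$ tuples. On this event, a maximal family of disjoint tuples therefore has at least $cN$ members. Each is a simplex of volume at least $\tau^d/d!\ge\exp(-\Lambda_{N_d})$. So $N_d$ is rich.

Let $E_f$ be the event in (i). By Lemma C.3, $\mathbb P(E_f\mid\mathcal F_N)\ge c$ almost surely for all large $N$. By Lévy's zero–one law, these conditional probabilities converge to the indicator of $E_f$. Therefore $\mathbb P(E_f)=1$. ∎

**Proof of part (ii).** Apply (i) to a countable convergence-determining family of functions. Almost surely, the empirical measure converges weakly to $\pi$, and $M_n$ converges to the centroid $\mu$ of $K$.

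*Tightness in the interior.* Put $r=h(\mu)/4$. There is $b>0$ such that the following holds with probability tending to one: $|M_n-\mu|\le r$, and every ball of radius $r$ centered in $K$ contains at least $bn$ history points.

On this event, with conditional probability at least $b$, the point $M_n+X_n-X_{I_n}$ has depth at least $2r$. It lies on the chosen chord, so $\mathbb P(h(X_{n+1})\ge r\mid\mathcal F_n)\ge b/2$. Looking at the last $j$ steps and using Lemma E.1(a), we get

$$\limsup_n\mathbb P\big(h(X_n)<\varepsilon^jr\big)\le(1-b/2)^j+j\varepsilon .$$

Thus the laws of $X_n$ are tight in $\operatorname{int}K$.

*Weak convergence.* Let $P$ be the hit-and-run kernel with direction $Z-\mu$, where $Z\sim\pi$. It preserves $\pi$. Its direction density on the sphere is bounded below, because $K$ contains a ball about $\mu$. In polar coordinates, its transition density is then bounded below on $K$. So $\sup_\nu\|\nu P^j-\pi\|_{\rm TV}\to0$.

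A chord depends continuously on an interior point and a nonzero direction. If $X_n\Rightarrow\nu$ along a subsequence, then $(X_n,M_n,X_{I_n})\Rightarrow\nu\otimes\delta_\mu\otimes\pi$, and hence $X_{n+1}\Rightarrow\nu P$. By tightness, every limit point of $\mathcal L(X_n)$ has the form $\nu_jP^j$ for every $j$. It therefore equals $\pi$.

*Total variation.* Up to a coupling error of $d^2/n$, the next $d$ picks after time $n$ are independent draws $Z_1,\dots,Z_d$ from the first $n$ points. We have

$$\zeta_n=(X_n,M_n,Z_1,\dots,Z_d)\Rightarrow\zeta\sim\pi\otimes\delta_\mu\otimes\pi^{\otimes d}.$$

By Skorokhod's representation, assume this convergence is almost sure. In the limit, the starting point is interior and the vectors $Z_j-\mu$ form a basis, almost surely.

Given $\zeta_n$, consider the joint density of the next $d$ step multipliers. It converges to the corresponding density for $\zeta$ with the center held at $\mu$, at each multiplier vector whose limiting path is interior. These vectors carry all the limiting mass. By Scheffé's lemma, the convergence holds in $L^1$.

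The polynomial maps from the multipliers to $X_{n+d}$ converge in $C^1$ on compact sets to an invertible affine map. Approximate the limiting density in $L^1$ by continuous functions of compact support and change variables. This shows that the conditional laws of $X_{n+d}$ converge in total variation. By dominated convergence, $\mathcal L(X_{n+d})\to\pi P^d=\pi$ in total variation. ∎

## E Technical Lemmas

**Lemma E.1 (One Step).** *Condition on $\mathcal F_n$ and $I_n$, and let $0<\varepsilon<1$.*

*(a) For every point $z$ of the chosen chord, $\mathbb P\big(h(X_{n+1})<\varepsilon h(z)\big)\le\varepsilon$.*

*(b) $\mathbb P\big(\min_{i\le n+1}|X_i-M_{n+1}|<\varepsilon h(X_n)\big)\le(n+1)^2\varepsilon$.*

*Proof.* (a) By concavity, $h\ge\varepsilon h(z)$ on the copy of the chord shrunk toward $z$ by the factor $1-\varepsilon$.

(b) Each $X_i-M_{n+1}$ is a known vector plus a scalar multiple of $X_{n+1}$. The scalar has absolute value at least $1/(n+1)$. The event for index $i$ thus confines $X_{n+1}$ to a ball of radius $(n+1)\varepsilon h(X_n)$. The chord has length at least $2h(X_n)$. Sum over $i$. ∎

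**Lemma E.2 (Slabs).** *Suppose an affine function has range of length $W>0$ on a convex body $\Omega\subset\mathbb R^d$. The part of $\Omega$ where it lies in an interval of length $b$ has volume at most $db|\Omega|/W$.*

*Proof.* Normalize the gradient to have length one, and let $\sigma$ be the largest area of a level section. The cones joining that section to a maximizer and a minimizer give $|\Omega|\ge\sigma W/d$. The slab has volume at most $\sigma b$. ∎

**Lemma E.3 (Poincaré Inequality for Chords).** *Let $v_1,\dots,v_d$ be a basis and $R\ge1$. Let $\Omega\subset K$ be a convex body that contains $M,M+v_1,\dots,M+v_d$ and lies in $M+\sum_i[-R,R]v_i$. For bounded measurable $g\ge0$ on $K$, put $S=\sum_i\|g-\Pi_{v_i}g\|_{L^1(K)}$. Then, for every integer $j\ge1$,*

$$\|g-g_\Omega\|_{L^1(\Omega)}\le72\,d^3Rj\,S+2^{-j}|\Omega|\,\|g\|_\infty .$$

*Proof.* Both sides scale equally under affine maps. Take $v_i=e_i$, and place the origin at $M+a\sum_iv_i$, where $a=1/(2d)$. Then $[-a,a]^d\subset\Omega\subset[-2R,2R]^d$.

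For $0<\varepsilon\le a$, put $\Omega_\varepsilon=(1-\varepsilon)\Omega$. By convexity, $\Omega_\varepsilon+[-\varepsilon a,\varepsilon a]^d\subset\Omega$. Let $H_i$ average over translations in $[-\varepsilon a,\varepsilon a]e_i$. Extending functions by zero outside $K$, put

$$u=H_1\cdots H_dg,\qquad r_i=g-\Pi_{e_i}g .$$

The function $\Pi_{e_i}g$ is constant along chords parallel to $e_i$. So in the interior of $\Omega_\varepsilon$,

$$g-u=\sum_iH_1\cdots H_{i-1}(I-H_i)r_i,\qquad\partial_iu=\partial_iH_1\cdots H_dr_i .$$

Each $H_i$ contracts $L^1$, and $\partial_iH_i$ has norm at most $1/(\varepsilon a)$. Hence

$$\|g-u\|_{L^1(\Omega_\varepsilon)}\le2S,\qquad\sum_i\|\partial_iu\|_{L^1(\Omega_\varepsilon)}\le\frac S{\varepsilon a}. \tag{9}$$

On a bounded convex domain, the $L^1$ distance of $u\in W^{1,1}$ from its mean is at most half the diameter times $\|\nabla u\|_1$ (Acosta and Durán 2004). Apply this with $\varepsilon=a$. It gives a constant $b\in[0,\|g\|_\infty]$ with

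$$\|g-b\|_{L^1(\Omega_a)}\le10Rd^3S .$$

Define $\varphi(\varepsilon)=\int_\Omega|g((1-\varepsilon)x)-b|\,dx$. Since $(1-\varepsilon)^{-d}\le2$ for $\varepsilon\le a$, we have $\varphi(a)\le20Rd^3S$.

For $2\varepsilon\le a$, replace $g$ by its smoothing $u$ at scale $\varepsilon$. Then integrate the derivative of $u$ along the segment from $(1-2\varepsilon)x$ to $(1-\varepsilon)x$. By (9),

$$\varphi(\varepsilon)\le\varphi(2\varepsilon)+2\Big(4S+2R\varepsilon\cdot\frac S{\varepsilon a}\Big)\le\varphi(2\varepsilon)+16RdS .$$

Iterating down to $\varepsilon=2^{-j}a$ gives $\|g-b\|_{L^1(\Omega_\varepsilon)}\le\varphi(\varepsilon)\le36d^3RjS$. The rest of $\Omega$ has volume at most $d\varepsilon|\Omega|=2^{-j-1}|\Omega|$, and $|g-b|\le\|g\|_\infty$ there. Replacing $b$ by $g_\Omega$ at most doubles the $L^1$ distance. ∎
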